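# Dimension, Parameterization and Parameter Learning in Discrete AMP Chain Graphs: Undecidability and Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether discrete AMP chain graphs can be given the tools that make Markov and Bayesian networks practical, and we show that in general they cannot. Specifically, if every variable has $k$ states, then the dimension of the model is of order $k^w$ for an exponent $w$ that can be read off the graph. However, no algorithm approximates the coefficient of $k^w$ within any constant factor. For binary variables, computing the dimension is hard for the existential theory of the reals, and it is NP-hard even for graphs of bounded degree. We also construct a binary model in which every rationally parameterized submodel has strictly smaller dimension. This rules out exact factorizations into free potentials, with or without error nodes. Finally, we show that maximum likelihood estimation from complete data is NP-hard for a fixed graph with six nodes.

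## 1 Introduction

Chain graphs (CGs) combine the directed edges of Bayesian networks with the undirected edges of Markov networks. Their best known readings as independence models are the Lauritzen-Wermuth-Frydenberg (LWF) interpretation [11], the multivariate regression (MVR) interpretation [6], and the Andersson-Madigan-Perlman (AMP) interpretation [3]. To use any of them with discrete data, one needs a parameterization of the model, a way of fitting it, and its dimension. The dimension gives the degrees of freedom of likelihood ratio tests and the penalty in scores such as BIC. LWF and MVR CGs have rational parameterizations, and their dimension is an explicit polynomial in the numbers of states [7, 11].

This paper is about AMP CGs, for which much less is known. Drton [7] gave a binary AMP model with singularities, and Nicolussi and Colombi [15] parameterized a smooth subclass. Peña [17] addressed arbitrary AMP CGs. He proposed a factorization into potentials, a fitting procedure, and an interpretation in terms of latent error nodes (EAMP CGs). He noted that neither the factorization nor the error interpretation describes the model exactly, and that exact maximum likelihood estimation seems difficult. To our knowledge, it has remained open whether general discrete AMP models have an exact parameterization, a dimension formula, or an efficient fitting algorithm.

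We answer the three questions in the negative. First, we show that the leading coefficient of the dimension, as a function of the number of states, is uncomputable (Theorem 2). In particular, it is undecidable whether an AMP CG eventually has more parameters than a given Bayesian network. Computing the dimension is NP-hard already for binary variables and bounded degree (Theorem 3). Second, we show that the top-dimensional part of a binary AMP model can encode any system of polynomial equations on a cube (Theorem 4). Hence, some models have no rational parameterization (Corollary 1). Third, we show that parameter learning is NP-hard for a fixed CG (Theorem 5).

The main tool is an exact formula for the dimension of certain AMP models in terms of orthogonal subspaces (Theorem 1). It connects AMP CGs with the projective packing number of quantum information theory. The next section fixes the notation.

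## 2 Preliminaries

All the random variables are discrete, and they are identified with the nodes of a graph. A CG $G$ has directed and undirected edges and no semidirected cycle. We abbreviate undirected graph as UG, and directed acyclic graph as DAG. The connectivity components $Cc(G)$ are the connected components left after deleting the directed edges. For $C\in Cc(G)$, $G_C$ is the UG induced by $C$. A clique of $G$ is a maximal complete set of some $G_C$. The parents of a set of nodes $D$ are denoted by $Pa_G(D)$.

By [3, Theorem 2], a strictly positive distribution $p$ is Markovian wrt an AMP CG $G$ iff the following hold:

- **M1:** $p=\prod_{C\in Cc(G)}p(C\mid Pa_G(C))$.
- **M2:** For every $C\in Cc(G)$ and every state of $Pa_G(C)$, the conditional distribution of $C$ is Markovian wrt $G_C$.
- **M3:** For every $C\in Cc(G)$ and $D\subseteq C$, $p(D\mid Pa_G(C))$ does not depend on $Pa_G(C)\setminus Pa_G(D)$.

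By the Hammersley-Clifford theorem [11, Theorem 3.9], M2 says that each conditional distribution is a product of functions of the cliques of $G_C$. The model $M(G)$ is the set of strictly positive distributions that satisfy M1-M3. We write $M(G,k)$ when every variable has $k$ states.

The model is a semialgebraic set, and $\dim$ denotes its dimension as such. We use the following standard facts [4]. The dimension of a finite union is the largest dimension of its members. Taking closures preserves dimension. Semialgebraic maps do not increase dimension. The dimension of the domain of such a map is at most that of the image plus the largest dimension of a fiber, with equality if all nonempty fibers have the same dimension.

To *split* a node with $k^r$ states is to replace it with $r$ nodes with $k$ states each. The new nodes are pairwise joined by undirected edges, and each inherits all the edges of the old node.

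**Lemma 1.** *Splitting a node does not change the model.*

*Proof.* M1 is unchanged. The new cliques are the old ones with the node replaced by all its parts, so M2 is unchanged. If $D$ contains one of the parts, then adding the other parts does not change $Pa_G(D)$. Thus, M3 is unchanged. ∎

We work directly with M1-M3 because the factorization in [17], with one potential over $K\cup Pa_G(K)$ per clique $K$, can fail. For instance, take the cycle $U-S-T-W-U$ with states $\pm1$, and add $S\leftarrow A\rightarrow T$ with $A\in\{0,1/2\}$. The table
$$p(u,s,t,w\mid a)=\frac{(1+aus)(1+ast)(1+atw)}{16(1+a^3uw)}$$
satisfies M2 and M3. Its logarithm has an interaction among $U$, $W$ and $A$, but no set $K\cup Pa_G(K)$ contains these three nodes.

## 3 Packing AMP CGs

Let $\Gamma$ be a UG with nodes $1,\dots,n$ and $m$ edges. A *$d$-packing* of $\Gamma$ is a tuple $(S_1,\dots,S_n)$ of subspaces of $\mathbb R^d$ such that $S_i\perp S_j$ whenever $i-j$ is in $\Gamma$. Its value is $\sum_i\dim S_i$. Let $\alpha_d(\Gamma)$ be the largest value. Let $\delta_d(\Gamma)\le nd^2$ be the dimension of the set of optimal $d$-packings, where subspaces are identified with their projection matrices. Note that $\alpha_1(\Gamma)$ is the independence number of $\Gamma$.

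Direct sums show that $\alpha_d(\Gamma)$ is superadditive in $d$. Then, by Fekete's lemma, we can define
$$\alpha_p(\Gamma)=\lim_{d\to\infty}\alpha_d(\Gamma)/d=\sup_d\alpha_d(\Gamma)/d .$$
This is the projective packing number [13, 20]. It is usually defined over $\mathbb C$. That gives the same number, because a real packing can be complexified, and a packing in $\mathbb C^d$ is a packing in $\mathbb R^{2d}$ of twice the value.

For $m\geq 1$, the *packing CG* $G_\Gamma$ is built as follows:

1. Add a node $Y$.
2. For each node $i$ of $\Gamma$, add a node $B_i$ and the edge $Y-B_i$.
3. For each edge $e$ of $\Gamma$, add a node $A_e$ and the edge $A_e\rightarrow Y$.
4. Add the edge $A_e\rightarrow B_i$ whenever $i$ is not an end of $e$.

If $\Gamma$ is a single edge, then $G_\Gamma$ is the non-smooth example in [7, Section 5].

Let $Y$ have $d+1$ states, each $B_i$ have $h+1$ states, and each $A_e$ have $N$ states. We use $a$ to denote one of the $N^m$ joint states of the nodes $A_e$. Given $p\in M(G_\Gamma)$ and a state $b\le h$ of $B_i$, let
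$$f_{i,b,a}(y)=p(B_i=b\mid y,a)-p(B_i=b\mid a).$$
This function has mean zero under $p(Y\mid a)$. The functions with mean zero form a $d$-dimensional space with inner product $\langle f,g\rangle=\sum_y p(y\mid a)f(y)g(y)$. We identify this space with $\mathbb R^d$ by applying the Gram-Schmidt process to the centered indicators of the first $d$ states of $Y$. The identification is continuous and semialgebraic in $p(Y\mid a)$.

Let $F_i(a)$ be the $d\times h$ matrix with columns $f_{i,b,a}$, and let $S_i(a)$ be its column space. We call $a$ *good* if $(S_1(a),\dots,S_n(a))$ is an optimal $d$-packing, and *bad* otherwise. Let $M_0$ be the set of distributions in $M(G_\Gamma)$ for which every $a$ is good.

**Theorem 1.** *If $N\ge4md$ and $h>2nd^2$, then*
$$\dim M(G_\Gamma)=t+N^m\big(h\,\alpha_d(\Gamma)+\delta_d(\Gamma)\big),\tag{1}$$
*where $t=m(N-1)+dN^m+h\sum_iN^{m-\deg(i)}$. Moreover, $M(G_\Gamma)\setminus M_0$ has strictly smaller dimension.*

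*Proof.* Write $\alpha=\alpha_d(\Gamma)$ and $\delta=\delta_d(\Gamma)$.

*Step 1: Coordinates.* M1 says that the nodes $A_e$ are mutually independent. M2 says that the nodes $B_i$ are mutually independent given $Y$ and $a$. Then, for $i\ne j$,
$$p(B_i=b,B_j=b'\mid a)=p(B_i=b\mid a)\,p(B_j=b'\mid a)+\langle f_{i,b,a},f_{j,b',a}\rangle .$$
M3 says that $p(B_i,B_j\mid a)$ does not depend on $a_e$ when $e$ is the edge $i-j$. Equivalently, $p(B_i\mid a)$ and $p(B_j\mid a)$ do not depend on $a_e$, and
$$F_i(a)^\top F_j(a)\ \text{ does not depend on } a_e.\tag{2}$$

Let $\theta$ collect the tables $p(A_e)$, $p(Y\mid a)$ and $p(B_i\mid Pa_{G_\Gamma}(B_i))$. It ranges over a product $\Theta$ of open simplices of total dimension $t$. Let $\mathcal X$ be the set of arrays $F=(F_i(a))_{i,a}$ that satisfy (2) for every edge.

The map $p\mapsto(\theta,F)$ is a semialgebraic bijection from $M(G_\Gamma)$ onto the subset of $\Theta\times\mathcal X$ where all the implied probabilities $p(B_i\mid y,a)$ are positive. This subset is relatively open and contains $\Theta\times\{0\}$. Therefore, if $\mathcal X'\subseteq\mathcal X$ is nonempty, semialgebraic and invariant under positive scaling, then the distributions with $F\in\mathcal X'$ form a set of dimension $t+\dim\mathcal X'$. So it suffices to work in $\mathcal X$.

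*Step 2: Arrays with no bad state.* The tuples $(F_1(a),\dots,F_n(a))$ that make $a$ good map onto the optimal packings, with fibers of dimension $h\alpha$. Thus, they form a set of dimension $h\alpha+\delta$. If every $a$ is good, then all the products in (2) are zero, and so (2) holds automatically. Hence, these arrays form a set of dimension $N^m(h\alpha+\delta)$.

*Step 3: A bad state loses a dimension.* For $F\in\mathcal X$, let
$$T_i(a)=S_i(a)\cap\bigcap_{j:\,i-j}S_j(a)^\perp .$$
These subspaces form a packing. They still form a packing if any single $T_j(a)$ is enlarged to $S_j(a)$. So, if this packing is optimal, then $T_j(a)=S_j(a)$ for all $j$, and $a$ is good. In other words,
$$\sum_i\dim T_i(a)\le\alpha-1\quad\text{for every bad }a.\tag{3}$$

*Step 4: Arrays with some bad state.* Fix the set of bad states, and let $\beta\ge1$ be its size. For each bad $a$ and each $i$, fix also the indices of at most $d$ columns of $F_i(a)$ that span $S_i(a)$. There are finitely many such choices, so it suffices to bound the dimension of the arrays consistent with one of them.

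An *$e$-line* is a set of $N$ states $a$ that differ only in $a_e$. By (2), each $e$-line carries a single matrix $F_i(a)^\top F_j(a)$, of size $h\times h$ and rank at most $d$. This matrix is zero if the line contains a good state. At most $m\beta/N$ lines consist only of bad states. Now, record the following data about $F$:

- The matrices $F_i(a)$ for the good states. They range over a set of dimension at most $(N^m-\beta)(h\alpha+\delta)$.
- The chosen columns for the bad states. These are at most $\beta nd^2$ numbers.
- The matrices carried by the lines with only bad states. They range over a set of dimension at most $2dh\cdot m\beta/N\le\beta h/2$.

Let $a$ be bad. The data determine every $S_j(a)$, and thus every $T_i(a)$. The linear map $F_i(a)^\top:\mathbb R^d\to\mathbb R^h$ vanishes on $S_i(a)^\perp$. If $i-j$ is in $\Gamma$, then its values on the chosen columns of $F_j(a)$ are columns of $F_i(a)^\top F_j(a)$, which the data determine. Therefore, the map is determined on
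$$S_i(a)^\perp+\sum_{j:\,i-j}S_j(a)=T_i(a)^\perp ,$$
and it has at most $h\dim T_i(a)$ remaining degrees of freedom. By (3), the arrays with given data form a set of dimension at most $\beta h(\alpha-1)$. The total is at most
$$N^m(h\alpha+\delta)-\beta\big(\delta+h/2-nd^2\big),$$
which is less than $N^m(h\alpha+\delta)$ because $h>2nd^2$. ∎

## 4 Dimension

### 4.1 Variables with Many States

The order of growth of the dimension is given by the sets $K\cup Pa_G(K)$ singled out in [17]. Let $w(G)$ be the largest size of such a set, and let $\kappa(G)$ be the number of cliques of $G$.

**Proposition 1.** *For every AMP CG $G$, $\ (k-1)^{w(G)}\le\dim M(G,k)\le\kappa(G)\,k^{w(G)}$.*

*Proof.* Let $q$ and $q'$ be strictly positive, Markovian wrt $G_C$, and with the same clique marginals. Since $\log q-\log q'$ is a sum of functions of the cliques, $\sum(q-q')(\log q-\log q')=0$, and thus $q=q'$. Then, by M1-M3, the tables $p(K\mid Pa_G(K))$ determine $p$. This proves the upper bound.

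For the lower bound, let the clique $K\subseteq C$ attain $w(G)$. Let $f$ be a small function of $K\cup Pa_G(K)$ that sums to zero over each variable in $K$. Set $p(C\mid Pa_G(C))=k^{-|C|}(1+f)$, and let the other tables be uniform. M2 holds because $K$ is complete. M3 holds because the marginal over $D\subseteq C$ is uniform unless $K\subseteq D$. The functions $f$ span a space of dimension at least $(k-1)^{w(G)}$. ∎

Define the *leading coefficient* of $G$ as $c(G)=\lim_{k\to\infty}\dim M(G,k)/k^{w(G)}$, when the limit exists. Let $G^*_\Gamma$ be obtained from $G_\Gamma$ by splitting each $A_e$ into two nodes and each $B_i$ into three. Its connectivity components are triangulated, and its cliques have at most four nodes. Our main result follows.

**Theorem 2.**

1. *For every UG $\Gamma$ with at least one edge, $c(G^*_\Gamma)$ exists and equals $\alpha_p(\Gamma)$.*
2. *For no constant $r\ge1$ is there an algorithm that, given a CG $G$ of the form $G^*_\Gamma$, returns a number between $c(G)/r$ and $r\,c(G)$.*
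3. *It is undecidable whether $\dim M(G,k)\le\dim M(G',k)$ for all sufficiently large $k$, given an AMP CG $G$ and a DAG $G'$ over the same nodes.*

For a given $G$ and a given $k$, the dimension is computable by quantifier elimination. The theorem concerns its dependence on $k$. It implies that no algorithm turns an AMP CG into a polynomial in $k$ that equals the dimension, or even into one that is eventually correct within a universal constant factor.

The proof uses the theorem MIP\*=RE. A *game* consists of finite sets of questions and answers, a distribution $\mu$ over pairs of questions $(x,x')$, and a rule that accepts or rejects each pair of answers $(s,s')$ to each pair of questions. A *strategy* consists of a dimension $d$ and, for each question $x$, orthogonal projections $P_{x,s}$ on $\mathbb C^d$ with $\sum_sP_{x,s}=I$. It answers $(s,s')$ to $(x,x')$ with probability $\operatorname{tr}(P_{x,s}P_{x',s'})/d$.

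**Fact** ([9]; see [5, Theorem 1.1] for this form). *There is an algorithm that maps a Turing machine to a game with the following properties. If the machine halts, then some strategy is accepted with probability 1. Otherwise, every strategy is accepted with probability at most $1/2$.*

The next lemma combines this fact with the game graphs of [13, Section 4].

**Lemma 2.** *For every constant $r\geq1$, there is an algorithm that maps a Turing machine to a UG $\Gamma$ with at least one edge and a positive integer $q$, such that $\alpha_p(\Gamma)=q$ if the machine halts and $\alpha_p(\Gamma)\le q/r$ otherwise.*

*Proof.* Take the game in the fact above, and let $q_0$ be its number of questions. Call two pairs $(x,s)$ and $(x',s')$ *incompatible* if, in one of the two orders, the questions have positive probability and the answers are rejected. Let the nodes of $\Gamma_0$ be the pairs $(x,s)$ that are not incompatible with themselves. Join two distinct nodes if they are incompatible or have the same question. (If there are no nodes, then the machine does not halt, and we output a single edge and $q=\lceil r\rceil$.)

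The nodes with a given question form a complete set, so $\alpha_p(\Gamma_0)\le q_0$. If the machine halts, then the ranges of the projections of a perfect strategy form a complex packing of value $q_0d$. Thus, $\alpha_p(\Gamma_0)=q_0$.

Conversely, take a $d$-packing of value $(q_0-\epsilon)d$, with projections $P_{x,s}$. Let $R_x=I-\sum_sP_{x,s}$, so that $\sum_x\operatorname{tr}R_x=\epsilon d$. We obtain a strategy by adding each $R_x$ to the projection of an arbitrary answer. If $\mu(x,x')>0$, then the original projections satisfy $\operatorname{tr}(P_{x,s}P_{x',s'})=0$ for all rejected answers. Then, the strategy is accepted on $(x,x')$ with probability at least
$$\operatorname{tr}\big((I-R_x)(I-R_{x'})\big)/d\ge1-2\epsilon .$$
Therefore, $\alpha_p(\Gamma_0)\le q_0-1/4$ if the machine does not halt.

We now amplify the gap. The lexicographic product $\Gamma_1[\Gamma_2]$ has the pairs $(i,j)$ as nodes. It joins $(i,j)$ and $(i',j')$ when $i-i'$ is in $\Gamma_1$, or when $i=i'$ and $j-j'$ is in $\Gamma_2$. Tensor products of packings show that $\alpha_p(\Gamma_1[\Gamma_2])\ge\alpha_p(\Gamma_1)\alpha_p(\Gamma_2)$. Conversely, given a packing $(S_{ij})$ of the product, the spaces $S_i=\sum_jS_{ij}$ form a packing of $\Gamma_1$, and $\sum_j\dim S_{ij}\le\alpha_p(\Gamma_2)\dim S_i$. So equality holds.

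Choose $l\geq 1$ with $(1-1/(4q_0))^l\le1/r$. Let $\Gamma$ be the product of $l$ copies of $\Gamma_0$ and a single edge, whose projective packing number is 1. Let $q=q_0^l$. ∎

*Proof of Theorem 2.* By Lemma 1, $M(G^*_\Gamma,k)$ is the model $M(G_\Gamma)$ with $d=k-1$, $h=k^3-1$ and $N=k^2$. Theorem 1 applies for $k\ge\max(4m,2n)$, and gives
$$\dim M(G^*_\Gamma,k)=k^{2m+3}\alpha_{k-1}(\Gamma)+O(k^{2m+3}).$$
Since $w(G^*_\Gamma)=2m+4$, the first statement follows. An algorithm as in the second statement would then decide the halting problem, by Lemma 2 with the constant $r^2+1$.

For the third statement, apply Lemma 2 with $r=3$, and let $G=G^*_\Gamma$ and $w=w(G)$. Let $G'$ be the disjoint union of $q-1$ complete DAGs with $w$ nodes each, so that $\dim M(G',k)=(q-1)(k^w-1)$. Pad the smaller graph with isolated nodes, which changes its dimension by $O(k)$. If the machine halts, then $c(G)=q>q-1$. Otherwise, $1\le c(G)\le q/3$, and thus $c(G)<q-1$. ∎

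The distributions in $M_0$ satisfy independencies that the CG does not represent. However, Theorem 2 is not caused by such distributions. Call $p\in M(G,k)$ *typical* if every conditional independence that it satisfies holds throughout $M(G,k')$ for all $k'$.

**Proposition 2.** *The limit $c(G^*_\Gamma)$ is unchanged if the model is replaced with its typical distributions.*

*Proof.* There are finitely many independence statements. For each one that fails in some $M(G^*_\Gamma,k')$, take a witness. Combining independent copies of the witnesses node by node gives a typical $p_0\in M(G^*_\Gamma,k_0)$ for some $k_0$. For large $k$, subdivide the states of each node other than $Y$ into $k$ states, using independent noise. This changes no independence in $p_0$.

Let $p_1$ be any positive Markovian distribution in which $Y$ takes $k-k_0$ new states, the other nodes have $k$ states, and $p_1(a)=p_0(a)$. For $0<\lambda<1$, the mixture $\lambda p_0+(1-\lambda)p_1$ is in $M(G^*_\Gamma,k)$. Indeed, M2 holds because $Y$ identifies the term of the mixture, and M3 is linear in the conditional table.

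Each independence is a polynomial condition on $\lambda$. Those that fail for $p_0$ fail at $\lambda=1$, so the mixture is typical for all but finitely many $\lambda$. Finally, $p_1$ is recovered from the mixture by conditioning on the new states of $Y$. Thus, by Step 2 of Theorem 1, the typical distributions have dimension at least $k^{2m}(k^3-1)\alpha_{k-k_0-1}(\Gamma)$. ∎

### 4.2 Binary Variables and Bounded Degree

The nodes of a packing CG have many parents. We now show that the dimension is hard to compute even when all the local tables have bounded size. For DAGs and UGs of bounded degree, it is computable in polynomial time.

**Theorem 3.** *There are constants $\Delta$ and $\epsilon>0$ such that approximating $\dim M(G,2)$ within a factor $1+\epsilon$ is NP-hard for AMP CGs whose nodes have at most $\Delta$ adjacent nodes.*

*Proof.* Approximating the independence number $\alpha$ of a UG of maximum degree three is NP-hard within some constant factor [2]. Such a UG has $n\le4\alpha$ nodes and $m\le6\alpha$ edges. Subdividing every edge twice removes all the triangles and increases $\alpha$ by exactly $m$ [19]. So the hardness persists for triangle-free UGs of maximum degree three. Let $\Gamma$ be such a UG, with $n$ nodes and independence number $\alpha$.

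For each node $u$ of $\Gamma$, create a complete set $K_u$ of three binary nodes. Let $K_u$ and $K_v$ share one node if $u-v$ is in $\Gamma$, and none otherwise, with no node in three sets. Since $\Gamma$ has no triangles, the sets $K_u$ are the cliques of the resulting UG. Give each of its nodes $X$ a parent $A_X$, with $N\ge2$ states and no other edges. Call the CG $G$. We claim that
$$\alpha N^3\le\dim M(G)\le\alpha(N+2)^3+6nN^2.\tag{4}$$
The theorem follows from (4) by taking $N$ to be a large constant power of two and splitting the nodes $A_X$.

Let $x$ and $a$ denote joint states of the nodes $X$ and $A_X$, respectively. For the lower bound, let $I$ be a maximum independent set of $\Gamma$. Let $p(x\mid a)$ be a constant times
$$\prod_{u\in I}\Big(1+\theta_u(a_{K_u})\prod_{X\in K_u}x_X\Big),$$
where $x_X=\pm1$ and each $\theta_u$ is any function of the three parents of $K_u$ with values in $(-1,1)$. The sets $K_u$ with $u\in I$ are disjoint, so summing over $x_X$ removes all dependence on $a_X$. Thus, M2 and M3 hold, and we have $\alpha N^3$ free parameters.

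For the upper bound, let $p\in M(G)$, and write $p(x\mid a)=p(x_{-X}\mid a)\,p(x_X\mid x_{-X},a)$. By M3, the first factor does not depend on $(x_X,a_X)$. By M2 and M3, the second depends only on $X$, its neighbors, and their parents. Hence, the pairs $(X,A_X)$ satisfy the local Markov property wrt the UG. By the Hammersley-Clifford theorem and the independence of the nodes $A_X$,
$$p(x\mid a)=\prod_u\psi_u(x_{K_u},a_{K_u})$$
with positive factors. View $\psi_u$ as a $2N\times2N\times2N$ tensor. Let $r_{u,X}$ be the rank of the matrix obtained by using $(x_X,a_X)$ as column index and the other two pairs as row index.

Suppose that $X\in K_u\cap K_v$. Fixing $a_X=s$ turns $\psi_u$ into a matrix $L_s$ with two columns, and $\psi_v$ into a matrix $R_s$ with two rows, both indexed by $x_X$. By M3, $L_sR_s$ does not depend on $s$. Let $\rho\in\{1,2\}$ be its rank. Its column space lies in that of every $L_s$, so
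$$r_{u,X}\le\rho+\sum_s(\operatorname{rank}L_s-\rho).$$
The same holds for $r_{v,X}$ and the matrices $R_s$. By Sylvester's inequality, $\operatorname{rank}L_s+\operatorname{rank}R_s\le2+\rho$. Therefore,
$$r_{u,X}+r_{v,X}\le2\rho+N(2-\rho)\le N+2 .$$
If $X$ belongs only to $K_u$, then the same argument with $R_s$ a column of ones gives $r_{u,X}\le N+1$.

Thus, we can assign each $X$ independently to at most one of its cliques, choosing $K_u$ with probability $r_{u,X}/(N+2)$. The nodes $u$ for which $K_u$ receives all its three nodes form an independent set of $\Gamma$. Taking expectations,
$$\sum_u\prod_{X\in K_u}r_{u,X}\le\alpha(N+2)^3 .$$

Finally, fix all the ranks. Each $\psi_u$ lies in a tensor product of three subspaces of $\mathbb R^{2N}$ of dimensions $r_{u,X}$, and each subspace has at most $N^2$ degrees of freedom. So $\psi_u$ ranges over a set of dimension at most $\prod_Xr_{u,X}+3N^2$. The tables $p(A_X)$ add at most $3nN$ parameters. This proves (4). ∎

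## 5 Parameterization

By a *rational parameterization* of part of a model, we mean a map $\varphi:U\to M(G)$, where $U$ is an open semialgebraic subset of a Euclidean space and the coordinates of $\varphi$ are rational functions without poles in $U$. The map need not be injective. Normalized products of freely chosen positive potentials have this form. So do their marginals when some discrete nodes are latent. In particular, so does an EAMP CG [17], once its distinguished states are chosen.

We show that such maps cannot describe AMP models in general. Let $Z$ be the set of solutions in $[0,1]^l$, $l\geq1$, of a finite system of polynomial equations with integer coefficients.

**Theorem 4.** *From the system, one can construct in polynomial time an AMP CG $G$ and an integer $D$ such that $\dim M(G,2)\ge D$ iff $Z\neq\emptyset$. If $Z\neq\emptyset$, then there are a semialgebraic set $M_0\subseteq M(G,2)$ and a surjection $\xi:M_0\to Z$ such that:*

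1. *$M(G,2)\setminus M_0$ has smaller dimension than $M(G,2)$.*
2. *Every fiber of $\xi$ has dimension $\dim M(G,2)-\dim Z$.*
3. *$M_0$ is a finite union of semialgebraic pieces, on each of which $\xi$ is given by rational functions with rational coefficients.*

Deciding whether $Z\ne\emptyset$ is complete for the existential theory of the reals, $\exists\mathbb R$. This follows by rescaling the problem ETR-INV of [1]. Thus, computing the dimension of a binary AMP model is $\exists\mathbb R$-hard.

The proof needs a gadget that forces subspaces to be *rays*, i.e. one-dimensional. We use the well-known rigidity of the Mermin-Peres square [14, 18]. Consider a $3\times3$ array of variables with values $\pm1$, and call its rows and columns *contexts*. Require the product of each context to be $1$, except for the third column, whose product must be $-1$. Let $\Pi$ be the UG with one node for each of the four valid assignments of each context. Two nodes are adjacent if they give different values to a common variable. Each context is a complete set, so a $d$-packing of $\Pi$ has value at most $6d$. We call it *perfect* if equality holds.

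**Lemma 3.** *If $\Pi$ has a perfect $d$-packing, then $4$ divides $d$. Perfect 4-packings exist, consist of rays, and form a single orbit of the orthogonal group. In a suitable orthonormal basis, they assign the rays of $e_i$ and $e_i\pm e_j$ to prescribed nodes.*

*Proof.* In a perfect packing, each context gives an orthogonal decomposition of $\mathbb R^d$. Fix a variable. Let $U_\pm$ be the sum of the subspaces of its row in which it takes the value $\pm1$, and define $U'_\pm$ from its column. Since $U_+\perp U'_-$ and $U_-\perp U'_+$, we have $U_\pm=U'_\pm$. Associate with the variable the symmetric involution with these eigenspaces. Thus, perfect packings correspond to arrays $(O_{ij})$ of symmetric involutions that commute within contexts and satisfy the six product constraints. The subspaces are the joint eigenspaces.

Let $\sigma_1=O_{11}$, $\sigma_2=O_{12}$, $\tau_2=O_{21}$ and $\tau_1=O_{22}$. Those with subscript 1 commute with those with subscript 2. The third row, multiplied in both orders, and the third column give
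$$O_{33}=(\sigma_1\tau_1)(\tau_2\sigma_2)=(\tau_1\sigma_1)(\sigma_2\tau_2)=-(\sigma_1\tau_1)(\sigma_2\tau_2).$$
Hence, $\sigma_i\tau_i=-\tau_i\sigma_i$. Then, $\tau_1$ and $\tau_2$ permute transitively the four joint eigenspaces of $\sigma_1$ and $\sigma_2$, so $4$ divides $d$.

For $d=4$, let $e_1$ be a unit vector fixed by $\sigma_1$ and $\sigma_2$. Let $e_2=\tau_1e_1$, $e_3=\tau_2e_1$ and $e_4=\tau_1\tau_2e_1$. The relations determine all the matrices in this orthonormal basis and, conversely, the matrices so determined satisfy the constraints. The first row gives the rays of $e_i$, and the three columns give those of $e_i\pm e_j$. ∎

*Proof of Theorem 4.* *Step 1: Arithmetic with rays.* We use von Staudt's constructions, written with cross products as in [8]. Identify $\mathbb R^3$ with $e_4^\perp$. Let $u=(1,0,1)$, $v=(0,1,1)$ and $z=(1,-1,0)$. Represent a number $x$ by the ray of $[x]=(x,0,1)$, so that $[0]=e_3$ and $[1]=u$. Let $[y]'=(0,y,1)$, and let $\rho=(\cos\vartheta,\sin\vartheta,0)$. Direct computation gives, up to sign,
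$$\begin{aligned}
[\sin^2\vartheta]&=((\rho\times(\rho\times u))\times e_2)\times e_2,\\
[y]'&=([y]\times z)\times e_1,\\
[x+y]&=((([x]\times e_2)\times([y]'\times e_1))\times z)\times e_2,\\
[xy]&=((([x]\times v)\times e_3)\times[y]')\times e_2 .
\end{aligned}$$
The left-hand sides are nonzero, so no intermediate product vanishes. Thus, each product spans the unique ray of $\mathbb R^3$ orthogonal to its two arguments. Moreover, $x=y$ iff $[x]$ is orthogonal to $[y]\times e_2=(-1,0,y)$.

Write each equation as $f=g$ with nonnegative integer coefficients. Take $l$ input rays $\rho$. By the first identity, they give arbitrary values in $[0,1]$, each in one or two ways. Compute all the rays $[f]$ and $[g]\times e_2$ from them by a sequence of cross products. Repeated doubling and squaring keep its length polynomial.

*Step 2: A UG for the computation.* Build $\Gamma_0$ as follows:

1. Add a copy of $\Pi$, whose nodes supply the rays $e_1,e_2,e_3,e_4,u,v,z$.
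2. For each input or computed ray, add a copy of $\Pi$ and mark one of its nodes to represent the ray.
3. Join every marked node to the node of $e_4$.
4. Join the node of each input ray to the node of $e_3$.
5. Join the node of each computed ray to the nodes of its two arguments.
6. For each equation, join the nodes of $[f]$ and $[g]\times e_2$.

Let $\gamma\ge4$ be the number of copies of $\Pi$. By Lemma 3 and Step 1, a 4-packing of $\Gamma_0$ of value $24\gamma$ yields a point of $Z$, and every point of $Z$ arises in this way. The packings that yield a given point form a set of dimension $6+3(\gamma-1)$. Indeed, the first copy ranges over an orbit of dimension 6. Given it, there is a finite nonzero number of choices for the marked rays. Given its marked ray, each other copy has $6-3=3$ degrees of freedom.

*Step 3: Passing to $\mathbb R^7$.* We need $d+1$ to be a power of two. Obtain $\Gamma$ from $\Gamma_0$ by adding $6\gamma-1$ pairwise non-adjacent nodes, each joined to every node of $\Gamma_0$. Consider a 7-packing of $\Gamma$, and let the subspaces of $\Gamma_0$ span a space $W$ of dimension $j$. Its value is at most
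$$\alpha_j(\Gamma_0)+(6\gamma-1)(7-j)=7(6\gamma-1)+j-\big(6\gamma j-\alpha_j(\Gamma_0)\big).$$
The last bracket is nonnegative. By Lemma 3, it is at least $\gamma\ge4$ unless $j\in\{0,4\}$. Therefore, $\alpha_7(\Gamma)\le42\gamma-3$, with equality iff $Z\ne\emptyset$. In that case, an optimal packing consists of any four-dimensional $W$, a packing of $\Gamma_0$ in $W$ of value $24\gamma$, and $W^\perp$ at every new node. So the optimal packings map onto $Z$ with fibers of equal dimension.

*Step 4: The CG.* Let $\Gamma$ have $n$ nodes and $m$ edges. Take $G_\Gamma$ with $d=7$, and let $N$ and $h+1$ be the least powers of two with $N\ge28m$ and $h>98n$. Split all the nodes into binary nodes to obtain $G$. Let $D=t+N^mh(42\gamma-3)$. Since $\delta_7(\Gamma)<h$, Equation 1 shows that $\dim M(G,2)\ge D$ iff $Z\ne\emptyset$.

Now, assume that $Z\neq\emptyset$, and let $M_0$ be as in Theorem 1. This gives the first property. Fix a state $a$, and let $\xi(p)$ be the point of $Z$ yielded by the packing $(S_i(a))_i$. The second property follows from Step 3 together with Steps 1 and 2 of Theorem 1.

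For the third property, let $\cos^2(\cdot,\cdot)$ denote the squared cosine between two rays. Then,
$$x=\frac{\cos^2([x],u)-1/2}{\cos^2([x],e_3)} .$$
Each ray is spanned by some nonzero function $f_{i,b,a}$. The squared cosine of two such functions is $\langle f,g\rangle^2/(\langle f,f\rangle\langle g,g\rangle)$, which is a rational function of $p$ with rational coefficients. It remains to divide $M_0$ into pieces according to which of the functions $f_{i,b,a}$ are nonzero. ∎

**Corollary 1.** *There is an AMP CG $G$ with the following properties.*

1. *The image of every rational parameterization $\varphi:U\to M(G,2)$ has smaller dimension than $M(G,2)$. In particular, not even countably many of them cover the model.*
2. *The closure of the set of distributions in $M(G,2)$ with rational entries has smaller dimension than $M(G,2)$.*

*Proof.* Apply Theorem 4 to the equation $3x^4+3y^4=1$, so that $\dim Z=1$. The set $Z$ has no rational point, because $3$ is not a sum of two rational squares. Thus, no distribution in $M_0$ has rational entries, which proves the second statement.

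For the first, let $R$ be the largest rank of the Jacobian of $\varphi$. It is attained on a dense open set. Then, $\varphi(U)$ has dimension $R$, and so does the image of every ball in $U$. Suppose that $R=\dim M(G,2)$. The preimages of $M(G,2)\setminus M_0$ and of the pieces of $M_0$ are finitely many semialgebraic sets that cover $U$. So one of them contains a ball, and it cannot be the first.

On this ball, $\xi\circ\varphi$ is a rational map into a smooth plane quartic. The quartic has genus three, so by Lüroth's theorem the map is constant along every line, and thus constant. Then, the image of the ball lies in a fiber of $\xi$, which has dimension $R-1$. This is a contradiction. Finally, countably many semialgebraic sets of smaller dimension have Hausdorff measure zero in the dimension of the model, so they do not cover it. ∎

The corollary shows that the gap between AMP CGs and EAMP CGs noted in [17] cannot be closed by redesigning the discrete error nodes. Any such scheme with freely chosen tables or potentials either produces distributions that are not Markovian wrt this $G$, or misses almost all of its model.

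## 6 Parameter Learning

Let $G$ be the AMP CG
$$I\rightarrow U-Y-W\leftarrow J,\qquad E\rightarrow Y,$$
where $U$ and $W$ have states $\pm1$, and $Y$ has four states. The numbers of states of $I$, $J$ and $E$ are part of the input. In the instances below, the full joint table has polynomial size, so inference is easy.

**Theorem 5.** *For this CG, it is NP-hard to decide whether the supremum over $M(G)$ of the likelihood of a complete data set is at least a given rational number.*

We use a gadget due to Peeters [16], whose proof we include. Given a UG $\Gamma$ with at least two nodes, obtain $\Gamma'$ by adding, for each pair of nodes $i<j$ of $\Gamma$, four new nodes $a,b,c,d$, the triangles $iab$ and $cjd$, and the edges $i-c$, $a-j$ and $b-d$. A real square matrix $L$ indexed by the nodes of $\Gamma'$ *fits* if it has ones on the diagonal and zeros at all pairs of adjacent nodes.

**Lemma 4.** *If $\Gamma$ is 3-colorable, then so is $\Gamma'$. If some matrix of rank at most three fits, then $\Gamma$ is 3-colorable.*

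*Proof.* Up to renaming the colors, we can color $(i,a,b,c,j,d)$ with $(1,2,3,3,1,2)$ if $i$ and $j$ have the same color, and with $(1,3,2,3,2,1)$ otherwise.

Now, let $L$ fit and have rank at most three. Its submatrix over $(i,a,b,c,j,d)$ has identity diagonal blocks, and off-diagonal blocks $P$ and $Q$ with zero diagonals. The rank condition gives $Q=P^{-1}$. The zero diagonal of $P^{-1}$ implies that $P_{12}P_{21}=P_{13}P_{31}=P_{23}P_{32}=0$. Moreover, $\det P=P_{12}P_{23}P_{31}+P_{13}P_{21}P_{32}\ne0$. So $P$ has exactly one nonzero entry in each row and column, and $Q$ has the transposed pattern.

The rows $c,j,d$ of $L$ are a basis of its row space, and the first row of $P$ gives the coefficients of row $i$. Hence, rows $i$ and $j$ are proportional iff $L_{ij}\ne0$ iff $L_{ji}\ne0$. Color the nodes of $\Gamma$ by the proportionality classes of their rows. Adjacent nodes get different colors. Representatives of the classes give an identity submatrix, so there are at most three colors. ∎

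*Proof of Theorem 5.* We reduce from 3-colorability. Let the states of $I$ and $J$ be the nodes of $\Gamma'$. Let the states of $E$ be the ordered pairs $(i,j)$ of equal or adjacent nodes. Let $\chi_1,\chi_2,\chi_3$ be functions from the states of $Y$ to $\pm1$ that sum to zero and are pairwise orthogonal. Let
$$q_{s,t}(u,y,w)=(2+u\chi_s(y))(2+w\chi_t(y))/64 .$$
For each state $(i,j)$ of $E$, the data contain 64 instances with $I=i$, $J=j$ and $E=(i,j)$. Their empirical distribution over $(U,Y,W)$ is $q_{1,1}$ if $i=j$, and $q_{1,2}$ otherwise.

Let $\lambda$ be the likelihood obtained from the empirical marginals of $I$, $J$ and $E$ and from these empirical conditionals. It is a rational number of polynomial size. By M1, it is an upper bound on the likelihood over $M(G)$. We show that the supremum equals $\lambda$ iff $\Gamma$ is 3-colorable.

Assume that $\Gamma$ is 3-colorable, and fix a coloring of $\Gamma'$. For each state $e=(i_0,j_0)$ of $E$, rename the colors to get a coloring $c_e$ with $c_e(i_0)=1$, and with $c_e(j_0)=2$ if $j_0\ne i_0$. Set $p(U,Y,W\mid i,j,e)=q_{c_e(i),c_e(j)}$ for all $i$, $j$ and $e$. This table satisfies M2. Its $(Y,W)$ marginal does not depend on $i$, and its $(U,Y)$ marginal does not depend on $j$. Its $(U,W)$ marginal depends only on whether $i$ and $j$ have the same color, and thus not on $e$. So M3 holds, and the likelihood $\lambda$ is attained.

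Conversely, for $p\in M(G)$, let $L_{ij}=4\operatorname{Cov}(U,W\mid i,j,e)$. By M3, this does not depend on $e$. Fix $e$. By M2 and M3, $L_{ij}/4$ is the covariance under $p(Y\mid e)$ of $\mathbb E[U\mid Y,i,e]$ and $\mathbb E[W\mid Y,j,e]$. Since $Y$ has four states, $L$ has rank at most three.

If the likelihoods of a sequence of distributions tend to $\lambda$, then their conditionals at the observed states of $(I,J,E)$ tend to the empirical ones. The covariance of $U$ and $W$ is $1/4$ under $q_{1,1}$ and $0$ under $q_{1,2}$. The matrices $L$ are bounded, so a subsequence converges to a matrix that fits and has rank at most three. Then, $\Gamma$ is 3-colorable by Lemma 4. ∎

## 7 Discussion

We have shown that the difficulties with discrete AMP CGs reported in [7, 17] are intrinsic. The exponent in the growth of the dimension can be read off the graph, but its coefficient cannot be computed. Some models admit no rational parameterization, and likelihood maximization can be hard even where inference is easy. Exact methods of the kind used for Markov and Bayesian networks must therefore be restricted to subclasses, such as CGs with complete components [7] or those in [15], or to submodels, such as those given by EAMP CGs.

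Our work is related to that of Li [12] and of Kühne and Yashfe [10], who proved that the implication problem for discrete conditional independence is undecidable. They allow arbitrary lists of independencies, and their constructions rely on deterministic relations between variables. Here, the independencies are those of a single CG, all the variables are observed, and all the distributions are strictly positive. The undecidability of games is due to [9], and their relation with packings to [13]. The new ingredient is Theorem 1, which shows that the dimension of an AMP model optimizes over packings.

Some questions remain. The CGs in Theorems 2 and 4 have nodes with many parents, and we do not know whether these theorems hold for bounded degree. We do not know whether the limit $c(G)$ exists for every AMP CG. Corollary 1 concerns the whole model, and it does not exclude a rational parameterization of the typical distributions alone. Finally, the data in Theorem 5 leave many parent configurations unobserved, and it would be interesting to settle the case where all of them are observed.

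## References

1. Abrahamsen, M., Adamaszek, A., Miltzow, T.: The art gallery problem is ∃ℝ-complete. Journal of the ACM 69 (2022)
2. Alimonti, P., Kann, V.: Some APX-completeness results for cubic graphs. Theoretical Computer Science 237, 123-134 (2000)
3. Andersson, S.A., Madigan, D., Perlman, M.D.: Alternative Markov properties for chain graphs. Scandinavian Journal of Statistics 28, 33-85 (2001)
4. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer (1998)
5. Bowen, L., Chapman, M., Vidick, T.: The Aldous-Lyons conjecture II: Undecidability. arXiv:2501.00173
6. Cox, D.R., Wermuth, N.: Multivariate Dependencies. Chapman & Hall (1996)
7. Drton, M.: Discrete chain graph models. Bernoulli 15, 736-753 (2009)
8. Herrmann, C., Sokoli, J., Ziegler, M.: Satisfiability of cross product terms is complete for real nondeterministic polytime Blum-Shub-Smale machines. In: Machines, Computations and Universality (2013)
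9. Ji, Z., Natarajan, A., Vidick, T., Wright, J., Yuen, H.: MIP\*=RE. arXiv:2001.04383
10. Kühne, L., Yashfe, G.: On entropic and almost multilinear representability of matroids. arXiv:2206.03465
11. Lauritzen, S.L.: Graphical Models. Oxford University Press (1996)
12. Li, C.T.: Undecidability of network coding, conditional information inequalities, and conditional independence implication. IEEE Transactions on Information Theory 69 (2023)
13. Mančinska, L., Roberson, D.E., Varvitsiotis, A.: Deciding the existence of perfect entangled strategies for nonlocal games. arXiv:1506.07429
14. Mermin, N.D.: Simple unified form for the major no-hidden-variables theorems. Physical Review Letters 65, 3373-3376 (1990)
15. Nicolussi, F., Colombi, R.: Type II chain graph models for categorical data: A smooth subclass. Bernoulli 23 (2017)
16. Peeters, R.: Orthogonal representations over finite fields and the chromatic number of graphs. Combinatorica 16, 417-431 (1996)
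17. Peña, J.M.: Factorization, inference and parameter learning in discrete AMP chain graphs (with addendum). arXiv:1501.06727
18. Peres, A.: Two simple proofs of the Kochen-Specker theorem. Journal of Physics A 24, L175-L178 (1991)
19. Poljak, S.: A note on stable sets and colorings of graphs. Commentationes Mathematicae Universitatis Carolinae 15, 307-309 (1974)
20. Roberson, D.E.: Variations on a Theme: Graph Homomorphisms. PhD thesis, University of Waterloo (2013)
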